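# Worst-Case Grid Sizes for Polyhedral Approximations of Subanalytic Concave Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many grid points the polyhedral method of Fukushima and Waki needs to bound the value function of a concave dynamic program uniformly within $\epsilon$. Suppose that the state space is a polytope in $\mathbb R^n$, that shocks are finite, and that the primitives are subanalytic, a class which allows kinks and rational powers. We show that there is an $\alpha\in(0,1)$, independent of the discount factor $\beta$, such that $\epsilon^{-\kappa-o(1)}$ points suffice, where $\kappa=n\max\{1/2,\log\alpha/\log(\alpha\beta)\}<n$. An $n$-sector Cobb-Douglas model with capital share $\alpha$ attains this exponent. For fixed primitives the grid size is also polynomial in $1/(1-\beta)$, although the value function need not be Hölder continuous. Two further examples show that the exponent can grow in proportion to $1/(1-\beta)$, with only two state variables, if the primitives are merely Hölder continuous or the state space is curved.

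## 1 Introduction

This paper asks how large a grid must be to solve a concave dynamic programming problem with certified accuracy. Fukushima and Waki (2012), henceforth FW, bracket the value function between two polyhedral functions, one built on a grid of states and the other on a grid of slopes. They prove that the bracket can be closed to any tolerance without smoothness or interiority assumptions, but give no rate.

Two kinds of rates are available elsewhere. The first is static. A Lipschitz concave function of $n$ variables can be approximated within $\epsilon$ using $O(\epsilon^{-n/2})$ points or slopes (Dudley, 1974; Bronshtein and Ivanov, 1975). Santos and Vigo-Aguiar (1998) obtain this order for smooth, strongly concave programs with interior solutions. The second kind comes from the analysis of dual dynamic programming (Lan, 2022; Zhang and Sun, 2022; Ju and Lan, 2023; Leclère, 2026). These bounds are polynomial in the horizon, given Lipschitz constants for the value functions or the cuts.

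Neither kind covers the setting of FW. A production function $k^\alpha$ has infinite slope at zero, and its iterates $k^{\alpha^t}$ become ever steeper. The value function can then approach its boundary value as slowly as a negative power of $\log(1/k)$.

Our purpose is to find the worst case among models with subanalytic primitives on a polytope. We show that it is the Cobb-Douglas family. Every such model is, in terms of the exponent of $1/\epsilon$, no harder than some Cobb-Douglas model with the same $n$, simultaneously for all $\beta$. We compute the Cobb-Douglas exponent exactly. It is below $n$ and tends to $n$ as $\beta\to1$. Thus $n$, twice the Lipschitz value, is the best exponent valid for the whole class. The main step is a regularity theorem: the value function is Lipschitz once each distance $s$ to a facet is replaced by a small negative power of $\log(1/s)$.

Both hypotheses matter. With two state variables and FW's values $\alpha=0.27$ and $\beta=0.96$, the Cobb-Douglas exponent is $1.94$. We construct a technology with the same Hölder exponent that forces an exponent above $32$. We also construct a piecewise linear firm problem with a parabolic debt limit. At $\beta=0.99$ it needs more than $10^{10}$ points for one percent accuracy at a single interior state.

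Several ingredients have predecessors. Saxena, Schvartzman, and Weinberg (2018) found that steep concave functions of one variable can need order $1/\epsilon$ pieces. Gao and Wellner (2017) showed that polytopes and curved domains behave differently for the $L^p$ entropy of convex functions. Halman and Nannicini (2019) gave hardness results for approximating bivariate convex functions. Our local approximation step is Dudley's argument, and the use of the tent map to generate a parabola is familiar from Yarotsky (2017). Lemma 2 rests on a residue calculation of the kind used to study critical points of products of powers (e.g., Huh, 2013). To our knowledge, the regularity theorem and the resulting bounds for dynamic programs are new.

The results have limits. The number $\alpha$ attached to a general model comes from a resolution of singularities, and we do not compute it. The lower bounds concern the two polyhedral representations and do not cover all algorithms. In the two polytope examples the difficult states lie extremely close to the boundary, so errors along a simulated path may be much smaller than the uniform error studied here.

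## 2 Setup

The state $x$ and the control $y$ lie in a polytope $X\subset\mathbb R^n$ with non-empty interior. We write $X=\{x:s_k(x)\ge0,\ k=1,\dots,m\}$, where the $s_k$ are non-constant affine functions with $s_k\le 1$ on $X$. Shocks follow a Markov chain $\pi$ on a finite set $Z$. The discount factor is $\beta\in(0,1)$, and $H:=1/(1-\beta)$.

The return $r(x,y,z)$ and the constraint functions $h(x,y,z)$ are continuous and concave in $(x,y)$, and we normalize $0\le r\le1$. The feasible set $\Gamma(x,z)=\{y\in X:h(x,y,z)\ge0\}$ is never empty. The value function $V$ is the fixed point of
$$\mathbb Tv(x,z)=\sup_{y\in\Gamma(x,z)}\Big\{r(x,y,z)+\beta\sum_{z'}\pi(z'|z)v(y,z')\Big\}.$$
This operator maps continuous concave functions to continuous concave functions, since a finite, upper semicontinuous, concave function on a polytope is continuous (Rockafellar, 1970, Theorem 10.2).

The method uses a finite grid $\hat X\subset X$ containing the vertices of $X$, and a finite grid $\hat P\subset\mathbb R^n$ containing $0$. Define
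$$\mathbb Lf(x)=\max\Big\{\sum_{\hat x\in\hat X}\mu(\hat x)f(\hat x):\ \mu\text{ a lottery on }\hat X\text{ with mean }x\Big\},$$
$$\mathbb Uf(x)=\min_{p\in\hat P}\Big\{p\cdot x+\sup_{x'\in X}\,[f(x')-p\cdot x']\Big\}.$$
Both operators act separately for each $z$. They are monotone, and nonexpansive in the supremum norm $\|\cdot\|$.

The bounds computed by FW converge to the fixed points $v^L$ of $\mathbb{LT}$ and $v^U$ of $\mathbb{UT}$, which satisfy $v^L\le V\le v^U$. Let $N^L(\epsilon)$ be the least size of a grid $\hat X$ for which $\|V-v^L\|\le\epsilon$. Define $N^U(\epsilon)$ likewise from $\hat P$ and $v^U$. A statement about $N(\epsilon)$ is asserted for each of the two.

A set is *semianalytic* if near every point of space it is a finite union of sets given by finitely many real analytic equations and inequalities. A bounded set is *subanalytic* if it is a projection of a bounded semianalytic set. We call the primitives subanalytic if, for each $z$, this is true of
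$$S_z=\{(x,y,\rho):x\in X,\ y\in\Gamma(x,z),\ 0\le\rho\le r(x,y,z)\}.$$
This holds when $r$ and $h$ are built from polynomials, rational powers, minima, maxima, and functions that are analytic near the compact range of their arguments. It holds in particular for FW's firm problem on their polytope state space.

## 3 Approach

We first reduce the question to one about $V$ alone, by the contraction argument of FW. (Proofs are collected in appendix A.)

**Lemma 1.** *$\|V-\mathbb LV\|\le\|V-v^L\|\le H\|V-\mathbb LV\|$, and the same holds for $\mathbb U$ and $v^U$.*

We therefore need to control how shadow prices grow near the boundary. The following lemma does so for one period.

**Lemma 2.** *Let $S\subset[0,1]^d$ be compact and subanalytic. There are an integer $M\ge2$ and a constant $C$ with the following property. If $q\in[1,2]$, $w$ maximizes $c\cdot w$ over $S$, and $\sum_i|c_i|w_i\le1$, then*
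$$\Big(\sum_{c_i<0}|c_i|w_i|\log w_i|^q\Big)^{1/q}\le M^{1-1/q}\Big(\sum_{c_i>0}c_iw_i|\log w_i|^q\Big)^{1/q}+C.\tag{1}$$
*Terms with $w_i=0$ are read as zero.*

Think of $S$ as a technology, $c$ as prices that are negative for inputs, and $|\log w_i|$ as the scarcity of good $i$. Then (1) bounds the value-weighted scarcity of inputs by that of outputs. The factor $M^{1-1/q}$ tends to one as $q\to1$. Any amount of discounting therefore offsets it for some $q>1$, and the inequality can be iterated forever.

To state the outcome, define for $\theta\in(0,1]$
$$\psi(s)=\frac1\theta\Big(2+\log\frac1s\Big)^{-\theta},\qquad \psi(0)=0 .$$
On $(0,1]$ the derivative $\psi'(s)=s^{-1}(2+\log(1/s))^{-1-\theta}$ is decreasing, while $s\psi'(s)$ is increasing.

**Theorem 3.** *Suppose the primitives are subanalytic. There are $\alpha\in\{\frac12,\frac13,\dots\}$ and $C$, independent of $\beta$ and $\pi$, such that for every $\theta\in(0,1]$ with $\beta<\alpha^\theta$,*
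$$|V(x,z)-V(x',z)|\le A\sum_{k=1}^m\big|\psi(s_k(x))-\psi(s_k(x'))\big|\quad\text{for all }x,x',z,\tag{2}$$
*where $A=CH(1-\beta\alpha^{-\theta})^{-1-\theta}$.*

Inequality (2) says more than a modulus of continuity would. It also prevents the variation of $V$ near the boundary from concentrating on a few scales. The next lemma turns this into a count of grid points.

**Lemma 4.** *Let $f$ be concave on $X$ and satisfy (2) with $A=1$, and let $\eta\in(0,1]$. There are grids with at most $C(\theta\eta)^{-n}$ points for which $\mathbb Uf-C\eta\le f\le\mathbb Lf+C\eta$, where $C$ depends only on $X$ and the $s_k$. If $\theta<1$, the number of points can be taken to be at most $C_\theta\,\eta^{-n/(1+\theta)}$, where $C_\theta$ also depends on $\theta$.*

Now set
$$\kappa(\alpha,\beta)=n\max\Big\{\frac12,\ \frac{\log\alpha}{\log(\alpha\beta)}\Big\}.$$

**Theorem 5.** *Suppose the primitives are subanalytic, and take $\alpha$ from Theorem 3. Then for every $\beta$ and $\pi$,*
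$$\limsup_{\epsilon\to0}\frac{\log N(\epsilon)}{\log(1/\epsilon)}\le\kappa(\alpha,\beta)<n .$$

## 4 Implementation

The grids behind Theorem 5 depend on $V$, and its implicit constants depend on $\beta$. If we settle for the exponent $n$, the dependence on $\beta$ can be made explicit. On a cube, so can the grids.

Let $X=[0,1]^n$, with the functions $x_i$ and $1-x_i$ as the $s_k$. Given $\theta$, $A$, and an integer $J\geq1$, define $a_0,\dots,a_J\in[0,1/2]$ by $\psi(a_j)=(j/J)\psi(1/2)$. Let $\hat X$ and $\hat P$ be the $n$-fold products of
$$\{a_j,\,1-a_j\}_{j=0}^J\qquad\text{and}\qquad\{0\}\cup\big\{\pm2A\psi'(a_j),\ \pm2A\psi'(\tfrac12)\,j/J\big\}_{j=1}^J\tag{3}$$
respectively.

**Theorem 6.** *Suppose the primitives are subanalytic. Take $\alpha$ and $A$ from Theorem 3, with $\theta=1/(2H\log(1/\alpha))$. There is a constant $C$, independent of $\beta$ and $\pi$, such that:*

*(i) $N(\epsilon)\le C(H^4/\epsilon)^n$ for all $\epsilon\in(0,1]$.*

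*(ii) If $X=[0,1]^n$, the grids (3) give $\|v^U-v^L\|\le CH^4/J$.*

The bounds $v^L\le V\le v^U$ hold for any grids, so a wrong guess of $\theta$ or $A$ costs accuracy but not validity. The theorem counts grid points in exact arithmetic and does not address the precision needed to store them.

## 5 Examples

We now show that Theorem 5 is sharp and that neither of its hypotheses can be dropped. We use two elementary tests, in which $f=V(\cdot,z)$ for some $z$.

**Lemma 7L.** *Let $\ell_1,\dots,\ell_K$ be affine majorants of $f$, each equal to $f$ somewhere. If the sets $\{x\in X:\ell_i(x)-f(x)\le\epsilon\}$ are pairwise disjoint, then $N^L(\epsilon)\ge K$.*

**Lemma 7U.** *Let $x^1,\dots,x^K\in X$ satisfy $f(\frac{x^i+x^j}2)>\frac{f(x^i)+f(x^j)}2+\epsilon$ for all $i\ne j$. Then $N^U(\epsilon)\ge K$.*

### 5.1 Cobb-Douglas growth

Let $X=[0,1]^n$, with no shocks. The return is $\frac1n\sum_ix_i$ and the constraints are $y_i\le x_i^\alpha$, where $\alpha\in(0,1)$. These primitives are subanalytic when $\alpha$ is rational, as it is in Theorem 3.

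**Theorem 8.** *In this problem there is a $c>0$ such that $N(\epsilon)\ge c\,\epsilon^{-\kappa(\alpha,\beta)}$ for all small $\epsilon$. Moreover, $\log N(\epsilon)/\log(1/\epsilon)\to\kappa(\alpha,\beta)$ as $\epsilon\to0$.*

The rate $\epsilon^{-n/2}$ is thus unattainable whenever $\beta>\alpha$, however the grids are placed.

### 5.2 A Hölder continuous technology

Let $n\ge2$ and $\alpha\in(0,1)$. Choose $\sigma_0\in(0,1)$ with $\sigma_0^{1/\alpha}\le\sigma_0/2$, and put $\sigma_{j+1}=\sigma_j^{1/\alpha}$. Let $\phi(k)$ agree with $k^\alpha$ at $0,\sigma_1,\sigma_2,\dots$, be affine between consecutive nodes, and equal $\sigma_0$ on $[\sigma_1,1]$. Let
$$G(x)=\min\big\{(x_1\cdots x_n)^{1/n},\ x_1^\alpha,\dots,x_n^\alpha\big\}.$$
Take $X=[0,1]^n$ and $Z=\{0,1\}$, where the next shock is always $1$.

- When $z=0$, the return is zero and the constraint is $y_1\le G(x)$.
- When $z=1$, the return is $\min\{x_1/\sigma_0,1\}$ and the constraint is $y_1\le\phi(x_1)$.

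**Theorem 9.** *This problem has a Lipschitz return and concave, $\alpha$-Hölder constraint functions. For every $\beta$ there is a $c>0$ such that $N(\epsilon)\ge c\,\epsilon^{-(n-1)\log\alpha/\log\beta}$ for all small $\epsilon$.*

The problem satisfies all of FW's assumptions. It escapes Theorem 5 because $\phi$ has infinitely many kinks.

### 5.3 A curved debt limit

A firm has capital $k$ and debt $b$, and its state space is
$$X=\{(k,b):0\le k\le1,\ -1\le b\le k(1-k)\}.$$
There are three shocks. Shock $2$ is absorbing. From $0$ or $1$, the next shock is $0$, $1$, or $2$ with probabilities $\beta/2$, $\beta/2$, and $1-\beta$.

- When $z=0$, the return is zero and $(k',b')=(\frac k2,\frac{b+k}4)$.
- When $z=1$, the return is zero and $(k',b')=(\frac{k+1}2,\frac{b+1-k}4)$.
- When $z=2$, the firm chooses $(k',b')\in X$ with $k'\le2\min\{k,1-k\}$ and dividend $d:=b'-4b+k'\ge0$. The return is $\min\{d,1\}$.

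FW handle their own debt limit by inscribing a polytope on which the problem remains feasible. That is impossible here, because any non-empty closed subset of $X$ that is invariant under the first two transitions contains the whole parabolic arc. We therefore let the lotteries in $\mathbb L$ also use points of $X$ off the grid, valued at the trivial lower bound $0$. The operator $\mathbb U$ needs no change.

**Theorem 10.** *Let $\beta\ge1/2$, and consider the interior state $x_0=(\frac12,-\frac1{12})$ with $z_0=0$. For any grids with at most $N$ points, each $v\in\{v^L,v^U\}$ satisfies*
$$\frac{|v(x_0,0)-V(x_0,0)|}{V(x_0,0)}\ge\frac1{32}\,(8N)^{-3\log_2(1/\beta)}.$$

One percent accuracy therefore takes a grid that is exponential in $H$, in contrast with Theorem 6.

## A Proofs

The constants $C$ and $c$ may change from line to line.

### A.1 Proof of Lemma 1

We have $v^L=\mathbb{LT}v^L\le\mathbb{LT}V=\mathbb LV\le V$, which gives the first inequality. The second follows from
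$$\|V-v^L\|\le\|V-\mathbb LV\|+\|\mathbb{LT}V-\mathbb{LT}v^L\|\le\|V-\mathbb LV\|+\beta\|V-v^L\|.$$
The argument for $\mathbb U$ is symmetric.

### A.2 Proof of Lemma 2

We use three facts from Bierstone and Milman (1988).

(a) Bounded subanalytic sets are closed under finite unions, intersections, differences, products, closures, and affine images (Section 3).

(b) A compact subanalytic set is the image of a compact real analytic manifold under an analytic map (Theorem 0.1).

(c) Let an analytic function on a compact analytic manifold not vanish identically on any component. Then there is an analytic surjection from another compact analytic manifold under which the function pulls back, in suitable coordinates near each point, to a monomial times a non-vanishing analytic function (Corollary 4.9).

There are finitely many possible supports of $w$. Intersecting $S$ with the corresponding coordinate subspace, we may assume that $w>0$. Put $\xi_i=c_iw_i$. Then $(w,\xi)$ belongs to
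$$\Lambda=\Big\{(w,\xi):\ w\in S,\ w>0,\ \sum_i|\xi_i|\le1,\ \ \sum_i\xi_i\frac{w_i'-w_i}{w_i}\le0\ \text{ for all }w'\in S\Big\}.$$
After clearing denominators, (a) shows that $\Lambda$ is bounded and subanalytic. Any point of its closure with $w>0$ lies in $\Lambda$.

Apply (b) to the closure of $\Lambda$. Discard the components of the manifold on which some $w_i$ vanishes identically, since their images miss $\Lambda$. Then apply (c) to $\prod_iw_i$. Convergent power series factor uniquely, so each $w_i$ is itself locally a monomial times a non-vanishing function.

By compactness, $\Lambda$ is covered by the images of finitely many analytic maps $t\mapsto(w(t),\xi(t))$ into its closure. Each is defined on an open box on which all $|t_j|<1$, and satisfies
$$w_i(t)=U_i(t)\prod_jt_j^{\nu_{ij}} .$$
Here the $\nu_{ij}$ are non-negative integers, and $U_i$, $1/U_i$, and the first derivatives of $U_i$ are bounded. Let $M\ge2$ be an integer that bounds every sum $\sum_j\nu_{ij}$. By continuity it suffices to prove (1) at points $t$ with all $t_j\ne0$.

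At such a point $w(t)>0$, so $(w(t),\xi(t))\in\Lambda$. The function $t'\mapsto\sum_i\xi_i(t)w_i(t')/w_i(t)$ is therefore maximized at $t'=t$. Its first order conditions give
$$\Big|\sum_i\xi_i\nu_{ij}\Big|=|t_j|\,\Big|\sum_i\xi_i\frac{\partial_jU_i}{U_i}\Big|\le C|t_j|\quad\text{for each }j.\tag{4}$$
Let $\tau_j=\log(1/|t_j|)$, $u_i=\sum_j\nu_{ij}\tau_j$, and $g_i=\sum_j\nu_{ij}\tau_j^q$. Then
$$g_i\le u_i^q\le M^{q-1}g_i .$$
The first inequality holds because the $\nu_{ij}$ are non-negative integers, and the second is Hölder's inequality. By (4),
$$\Big|\sum_i\xi_ig_i\Big|\le C\sum_j\tau_j^qe^{-\tau_j}\le C$$
uniformly in $q\in[1,2]$. Hence
$$\sum_{\xi_i<0}|\xi_i|u_i^q\le M^{q-1}\sum_{\xi_i<0}|\xi_i|g_i\le M^{q-1}\Big(\sum_{\xi_i>0}\xi_iu_i^q+C\Big).$$
Take $q$-th roots. The numbers $u_i$ and $|\log w_i|$ differ by a bounded amount, and $\sum_i|\xi_i|\le1$, so Minkowski's inequality gives (1).

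### A.3 Proof of Theorem 3

Write $s=(1,s_1,\dots,s_m)$ and $q=1+\theta$. For faces $F,F'$ of $X$ (including $X$ itself) and $z\in Z$, consider the set
$$\{(s(x),s(y),\rho):(x,y,\rho)\in S_z,\ x\in F,\ y\in F'\}.\tag{5}$$
These finitely many sets are compact and subanalytic, and do not depend on $\beta$ or $\pi$. Choose $M$ and $C$ so that Lemma 2 holds for all of them, and put $\alpha=1/M$.

Let $F(x)$ be the face containing $x$ in its relative interior. For a continuous concave $f:X\to[0,H]$, say that $\lambda\in\mathbb R_+^{m+1}$ *supports $f$ at $x$* if $\lambda\cdot s\ge f$ on $F(x)$, with equality at $x$. By Farkas' lemma, every affine function that is non-negative on a face agrees there with $\lambda\cdot s$ for some $\lambda\ge0$. Every supergradient of $f|_{F(x)}$ at $x$ therefore yields a supporting $\lambda$. Define
$$D(f)=\sup\Big\{\Big(\frac1{2H}\sum_k\lambda_ks_k(x)|\log s_k(x)|^q\Big)^{1/q}:\ x\in X,\ \lambda\text{ supports }f\text{ at }x\Big\}.$$
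Let $v_t=\mathbb T^t0$ and $D_t=\max_zD(v_t(\cdot,z))$. Then $D_0=0$. We claim that
$$D_{t+1}\le(\beta\alpha^{-\theta})^{1/q}D_t+C.\tag{6}$$

Let $\lambda$ support $v_{t+1}(\cdot,z)$ at $x$. Let $y$ be an optimal control at $(x,z)$, and put $\rho=r(x,y,z)$. Then $(x,y,\rho)$ maximizes
$$\rho'+\beta\sum_{z'}\pi(z'|z)v_t(y',z')-\lambda\cdot s(x')$$
over the convex set of $(x',y',\rho')\in S_z$ with $x'\in F(x)$ and $y'\in F(y)$. Indeed, this expression is non-positive on that set and vanishes at $(x,y,\rho)$.

Since $y$ is in the relative interior of $F(y)$, the sum rule for supergradients applies (Rockafellar, 1970, Theorem 23.8). It gives vectors $\lambda^{z'}$ supporting $v_t(\cdot,z')$ at $y$ such that $(x,y,\rho)$ remains a maximizer when each $v_t(y',z')$ is replaced by $\lambda^{z'}\cdot s(y')$. In other words, $w=(s(x),s(y),\rho)$ maximizes $c\cdot w$ over the set (5) for the faces $F(x)$ and $F(y)$, where
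$$c=\frac1{2H}\Big(-\lambda,\ \ \beta\sum_{z'}\pi(z'|z)\lambda^{z'},\ \ 1\Big).$$
We have $\sum_i|c_i|w_i=v_{t+1}(x,z)/H\le1$ and $\rho|\log\rho|^q\le1$. Lemma 2 thus gives
$$D_{t+1}\le M^{1-1/q}(\beta D_t^q+1)^{1/q}+C,$$
which implies (6).

Since $1-a^{1/q}\ge(1-a)/2$ for $a\in(0,1)$, (6) yields $D_t\le C/(1-\beta\alpha^{-\theta})$ for all $t$. Now let $\lambda$ support $v_t(\cdot,z)$ at an interior point $x$. For each $k$ we have $\lambda_ks_k(x)\le H$ and $\lambda_ks_k(x)|\log s_k(x)|^q\le2HD_t^q$. Together these give
$$\lambda_k\le A\,\psi'(s_k(x)),$$
with $A$ as in the statement.

Along a segment in the interior of $X$, the derivative of $v_t(\cdot,z)$ equals $\sum_k\lambda_k\dot s_k$ almost everywhere, where $\lambda$ supports it at the current point. Each $s_k$ is monotone along the segment, so integration gives (2) for $v_t$ and interior $x,x'$. Continuity extends this to all of $X$, and letting $t\to\infty$ gives (2) for $V$.

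### A.4 Proof of Lemma 4

*Step 1: reduction to cubes.* We claim that $X$ is covered by finitely many sets $\varphi([0,\frac12]^n)$, where $\varphi$ is an affine bijection with $\varphi([0,1]^n)\subset X$. Triangulate $X$. Any point of a simplex has a barycentric coordinate of at least $1/(n+1)$. Use the other $n$ as coordinates, and round them down to multiples of $\delta=1/(2n(n+1))$. The cube with this lower corner and side $2\delta$ lies in the simplex, which proves the claim.

Fix such a $\varphi$ and let $g=f\circ\varphi$. The affine function $\sigma=s_k\circ\varphi$ takes values in $[0,1]$ on the unit cube. Its slope $a$ in coordinate $i$ therefore satisfies $|a|\le1$, and $\sigma(x)\ge|a|x_i$ when $x_i\le\frac12$. For $a\neq0$ and $x_i>0$ it follows that
$$|a|\psi'(\sigma(x))\le|a|\psi'(|a|x_i)\le\psi'(x_i).$$
Integrating one coordinate at a time, we obtain
$$|g(x)-g(x')|\le m\sum_i|\psi(x_i)-\psi(x_i')|\quad\text{on }[0,\tfrac12]^n.\tag{7}$$

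*Step 2: cells.* Let $K$ be an integer with $0\le K\le\eta^{-1/(1+\theta)}$. Divide $[0,\frac12]$ into intervals of two kinds. The *long* intervals are $[2^{-j-1},2^{-j}]$ for $j=1,\dots,K$. The *short* intervals cut $[0,2^{-K-1}]$ into $\lceil\psi(2^{-K-1})/\eta\rceil$ pieces, on each of which $\psi$ rises by at most $\eta$. A *cell* is a product of $n$ such intervals.

Fix a cell, and freeze its short coordinates. By (7) this changes $g$ by at most $mn\eta$. Call the resulting function of the long coordinates $\bar g$. If coordinate $i$ ranges over long interval $j_i$, then by (7) the length of that interval times the Lipschitz constant of $\bar g$ in that coordinate is at most $l_i^2:=Cj_i^{-1-\theta}$. Taking $C\geq1$, we have $l_i^2\ge\eta$. After rescaling, $\bar g$ is defined on $\prod_i[0,l_i]$ and is $l_i$-Lipschitz in coordinate $i$.

*Step 3: approximation on a cell.* For $u$ in the lattice of mesh $\sqrt\eta$, let $x_u$ maximize $\bar g(x)-|x-u|^2/2$ over this box. Then $p_u=x_u-u$ is a supergradient at $x_u$. Given any $x$ with a supergradient $p$, take the lattice point $u$ nearest to $x-p$. The two non-negative gaps
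$$\bar g(x)+p\cdot(x_u-x)-\bar g(x_u)\qquad\text{and}\qquad\bar g(x_u)+p_u\cdot(x-x_u)-\bar g(x)$$
sum to
$$(p-p_u)\cdot(x_u-x)\le\tfrac14|u-(x-p)|^2\le n\eta .$$

The bound on the first gap shows that $\max_u[\bar g(x_u)-p\cdot x_u]\ge\max_x[\bar g(x)-p\cdot x]-n\eta$ for every $p$. If $u_i<-l_i$, then coordinate $i$ of $x_u$ is $0$, and if $u_i>2l_i$, it is $l_i$. In either case $x_u$ has no further dependence on $u_i$. There are thus at most $\prod_i(6l_i/\sqrt\eta)$ distinct points $x_u$. By linear programming duality, each $x$ in the box is the mean of a lottery on them with value at least $\bar g(x)-n\eta$.

For interior $x$ we have $|p_i|\le l_i$, so only $C\prod_i(l_i/\sqrt\eta)$ lattice points arise. By the bound on the second gap, the minimum of their tangent planes is within $n\eta$ of $\bar g$ in the interior, and hence on the whole box.

*Step 4: assembly.* Combine each $x_u$ with all endpoints of the short intervals, and raise each tangent plane by $mn\eta$. This gives lotteries and affine majorants that approximate $f$ within $C\eta$ on the image $Q\subset X$ of the cell.

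An affine $\ell\ge f$ on $Q$ can be replaced by an affine $\ell'$ with $\ell'\ge f$ on $X$ and $\ell'\le\ell$ on $Q$. To see this, separate the subgraph of $f$ from the epigraph of $\ell|_Q$. The separating hyperplane is not vertical because $Q$ has non-empty interior.

Collect the points and the slopes of the $\ell'$ over all cells and all $\varphi$, and add the vertices of $X$ and the zero slope. The resulting grids have error at most $C\eta$ and size at most
$$C\Big(\eta^{-1/2}\sum_{j=1}^Kj^{-(1+\theta)/2}+\Big\lceil\frac{\psi(2^{-K-1})}\eta\Big\rceil\Big)^n .$$
For $K=0$ this is at most $C(\theta\eta)^{-n}$. For $\theta<1$ and $K=\lfloor\eta^{-1/(1+\theta)}\rfloor$, each of the two terms in parentheses is at most $C_\theta\,\eta^{-1/(1+\theta)}$.

### A.5 Proof of Theorem 5

Let $0<\theta<\min\{1,\log\beta/\log\alpha\}$. By Theorem 3 we may apply Lemma 4 to each $V(\cdot,z)/A$, with $\eta=\epsilon/(CAH)$. Take the union of the grids over $z$. Lemma 1 then gives $N(\epsilon)=O(\epsilon^{-n/(1+\theta)})$. As $\theta$ increases to its upper limit, $n/(1+\theta)$ decreases to $\kappa(\alpha,\beta)$.

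### A.6 Proof of Theorem 6

Since $\alpha\le1/2$, we have $\theta\le1/H$. Also $\beta\le e^{-1/H}$, so $\beta\alpha^{-\theta}\le e^{-1/(2H)}\le1-1/(4H)$. Hence $A\le CH^{2+\theta}\le CH^2$.

(i) Argue as in A.5, using the first bound of Lemma 4. This gives $N(\epsilon)\le C(AH/(\theta\epsilon))^n\le C(H^4/\epsilon)^n$.

(ii) Let $f=V(\cdot,z)$. By Lemma 1 it suffices to show that $\mathbb Lf$ and $\mathbb Uf$ are within $2nA/(\theta J)$ of $f$. By (2), the slope of $f$ in coordinate $i$ is at most $2A\psi'(\min\{x_i,1-x_i\})$ in absolute value. So $f$ oscillates by at most $2nA\psi(\frac12)/J\le2nA/(\theta J)$ on each grid cell, which settles $\mathbb L$.

For $\mathbb U$, fix an interior $x$ and let $R(p)=p\cdot x+\max_{x'}[f(x')-p\cdot x']$. This convex function equals $f(x)$ when $p$ is a supergradient at $x$. It has subgradient $x-x'$, where $x'$ is any maximizer.

Let $\chi(a)=1$ for $0\le a\le2A\psi'(\frac12)$, and $\chi(a)=(\psi')^{-1}(a/(2A))$ for larger $a$. The slope bound and concavity imply that $x_i'\le\chi(p_i)$ if $p_i>0$, and $1-x_i'\le\chi(|p_i|)$ if $p_i<0$. Rounding $p_i$ toward zero to the next node therefore raises $R$ by at most the integral of $\chi$ between two consecutive non-negative nodes, or beyond the last one.

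Between the equally spaced nodes this integral is $2A\psi'(\frac12)/J$. For the others it is
$$2A\int_{a_j}^{a_{j+1}}s|\psi''(s)|\,ds\le2A\int_{a_j}^{a_{j+1}}\psi'(s)\,ds=\frac{2A\psi(\frac12)}J,$$
because $s\psi'(s)$ is increasing. Both are at most $2A/(\theta J)$. Rounding the coordinates of a supergradient one at a time gives $\mathbb Uf(x)\le f(x)+2nA/(\theta J)$. Continuity covers the boundary.

### A.7 Proofs of Lemmas 7L and 7U

By Lemma 1, a grid that achieves accuracy $\epsilon$ has $\mathbb Lf\ge f-\epsilon$, or $\mathbb Uf\le f+\epsilon$, respectively.

For 7L, take an optimal lottery at a point where $\ell_i=f$. The expectation of $\ell_i-f$ under it is at most $\epsilon$, so the $i$-th set contains a grid point.

For 7U, an affine majorant that is within $\epsilon$ of $f$ at both $x^i$ and $x^j$ would lie below $f$ at their midpoint. Each $x^i$ therefore needs its own slope.

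### A.8 Proof of Theorem 8

It is optimal to choose $y_i=x_i^\alpha$, so $V(x)=\frac1n\sum_iW(x_i)$ with $W(k)=\sum_{t\ge0}\beta^tk^{\alpha^t}$.

Fix $t\ge1$ and put $\gamma=(1-\alpha)(\alpha\beta)^t/e$. On $I=[\exp(-\alpha^{-t}),1]$ we have
$$-k^2W''(k)\ge(\alpha\beta)^t(1-\alpha^t)k^{\alpha^t}\ge\gamma,$$
so $W-\gamma\log$ is concave there. For $\delta\in(0,1]$, let $k_j=e^{-(2j-1)\delta}$ for $j=1,\dots,\lfloor\alpha^{-t}/(2\delta)\rfloor$. The intervals $(k_je^{-\delta},k_je^\delta)$ are disjoint and lie in $I$.

The tangent to $W$ at $k_j$ exceeds $W$ by at least $\gamma(e^{-\delta}-1+\delta)\ge\gamma\delta^2/3$ at both ends of the $j$-th interval. By concavity it does so everywhere outside that interval. For $j\ne j'$,
$$W\Big(\frac{k_j+k_{j'}}2\Big)-\frac{W(k_j)+W(k_{j'})}2\ge\gamma\log\cosh\delta\ge\frac{\gamma\delta^2}3 .$$
Apply Lemmas 7L and 7U to all points whose coordinates are among the $k_j$. This gives
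$$N(\epsilon)\ge\lfloor\alpha^{-t}/(2\delta)\rfloor^n\quad\text{whenever }\epsilon<\gamma\delta^2/(3n).$$
Taking $t=1$ and $\delta$ proportional to $\sqrt\epsilon$ gives $N(\epsilon)\geq c\,\epsilon^{-n/2}$. Taking $\delta=1$ and $t$ as large as possible gives $N(\epsilon)\geq c\,\epsilon^{-n\log\alpha/\log(\alpha\beta)}$.

For the matching upper bound, let $0<\theta<\min\{1,\log\beta/\log\alpha\}$ and $u=\log(1/k)$. Then
$$\frac{W'(k)}{\psi'(k)}=\sum_t(\alpha\beta)^t(2+u)^{1+\theta}e^{-\alpha^tu}\le C\sum_t(\beta\alpha^{-\theta})^t<\infty .$$
So (2) holds for some $A$, and the argument of A.5 applies.

### A.9 Proof of Theorem 9

The functions $\phi$ and $G$ are concave and non-decreasing. They vanish when any argument $x_i$ does, and are at most $x_i^\alpha$. Raising an argument by $a$ therefore raises them by at most $a^\alpha$, which gives the Hölder property. Choosing $y_1$ as large as possible is optimal, so
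$$V(x,0)=\beta W(G(x)),\qquad W(k)=\sum_{t\ge0}\beta^t\min\{\phi^t(k)/\sigma_0,1\},$$
where $\phi^t$ is the $t$-th iterate. The function $W$ is concave and non-decreasing.

Fix a large $j$, and write $\sigma=\sigma_j$ and $\Delta=\beta^j/4$. The iterate $\phi^j$ maps $[\sigma_{j+1},\sigma]$ affinely onto $[\sigma_1,\sigma_0]$. The term $t=j$ alone thus gives $W$ a slope of at least $2\Delta/\sigma$ to the left of $\sigma$.

On $[\sigma,\sigma_{j-1}]$ every term of $W$ is affine, so the slope there is at most $2H/\sigma_{j-1}$. This is below $\Delta/(2\sigma)$ for large $j$, because $\sigma/\sigma_{j-1}=\sigma^{1-\alpha}$ decays doubly exponentially. Consequently
$$W(\sigma)-W(\sigma/2)\ge\Delta,\qquad W(g\sigma)\le W(\sigma)+\Delta(g-1)-\tfrac\Delta2|g-1|\quad(0\le g\le1/\sigma).\tag{8}$$

Let $B=(2n)^{n+1}$. Consider the points $x^\nu=\sigma(B^{\nu_1},\dots,B^{\nu_n})$, where $\nu\in\mathbb Z^n$, $\sum_i\nu_i=0$, and $2B^{|\nu_i|}\le\sigma^{\alpha-1}$ for all $i$. There are at least $c\,\alpha^{-j(n-1)}$ of them. Let $\bar x$ denote the geometric mean of the coordinates of $x$. The points $x^\nu$ and $x^\nu/2$ lie in the box $[\sigma^{2-\alpha},1]^n$. On this box $x_i^\alpha\ge\sigma$, and so $\min\{G(x),\sigma\}=\min\{\bar x,\sigma\}$.

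*Upper approximation.* We have $G(x^\nu/2)=\sigma/2$. For $\nu\ne\nu'$, the midpoint of $x^\nu/2$ and $x^{\nu'}/2$ has geometric mean
$$\frac\sigma2\prod_i\cosh\Big(\frac{\nu_i-\nu_i'}2\log B\Big)^{1/n}\ge\frac\sigma2\Big(\frac{\sqrt B}2\Big)^{1/n}\ge\sigma .$$
By (8), Lemma 7U applies to the points $x^\nu/2$ whenever $\epsilon<\beta\Delta$.

*Lower approximation.* Let $a_\nu(x)=\frac1n\sum_ix_i/x_i^\nu$ and $g=G(x)/\sigma$. The inequality of arithmetic and geometric means gives $a_\nu(x)\ge\bar x/\sigma\ge g$. The affine function $\ell_\nu=\beta[W(\sigma)+\Delta(a_\nu-1)]$ equals $V(\cdot,0)$ at $x^\nu$, and by (8),
$$\ell_\nu(x)-V(x,0)\ge\beta\Delta\big[a_\nu(x)-g+\tfrac12|g-1|\big]\ge0 .$$
Suppose the left side is at most $\beta\Delta/4$. Then $g\ge\frac12$ and $a_\nu(x)\le2g\le2\bar x/\sigma$. The numbers $x_i/(B^{\nu_i}\bar x)$ have product one and are each at most $2n$, so they lie in $[(2n)^{1-n},2n]$. Since $B>(2n)^n$, the point $x$ determines $\nu$. Lemma 7L therefore applies whenever $\epsilon\le\beta\Delta/4$.

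We conclude that $N(\epsilon)\ge c\,\alpha^{-j(n-1)}$ when $\epsilon\le\beta^{j+1}/16$. Taking the largest such $j$ proves the theorem.

### A.10 Proof of Theorem 10

*The value function.* Let $w=k(1-k)-b\ge0$ be the unused debt capacity. For $z\in\{0,1\}$ a direct calculation gives $w'=w/4$. For $z=2$,
$$w'=2k'-k'^2-4b-d\le4w-d,$$
with equality when $k'=2\min\{k,1-k\}$.

It follows that $f:=V(\cdot,2)$ equals $W(w)$, where
$$W(w)=\max\Big\{\sum_t\beta^td_t:\ 0\le d_t\le1,\ \sum_t4^{-t-1}d_t\le w\Big\}.$$
Indeed, every feasible plan obeys this budget. Conversely, any such sequence is financed by choosing the largest $k'$ and setting $w_{t+1}=\sum_{i>t}4^{t-i}d_i\le\frac13$. The function $W$ is concave and non-decreasing, with $W(0)=0$. Since $4\beta>1$, later dividends are the better buy, and so $W(4^{-t}/3)=H\beta^t$.

Let $\tau$ be the first date at which the shock is $2$. From $(x_0,0)$ we have $\Pr(\tau=t)=(1-\beta)\beta^{t-1}$ for $t\geq1$. Given $\tau=t$, the state $x_t$ has $w_t=4^{-t}/3$, and $k_t$ is uniform on $2^{t-1}$ points spaced $2^{1-t}$ apart. In particular,
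$$V(x_0,0)=E[\beta^\tau f(x_\tau)]=H\,E[\beta^{2\tau}].$$

*Reduction to date $\tau$.* We claim that
$$v^L(x_0,0)\le E[\beta^\tau\,\mathbb Lf(x_\tau)],\qquad v^U(x_0,0)\ge E[\beta^\tau\,\mathbb Uf(x_\tau)].\tag{9}$$
The second inequality follows by iterating $v^U\ge\mathbb Tv^U$ up to date $\tau$ and using $v^U(\cdot,2)\ge\mathbb Uf$.

For the first, note that the modified $\mathbb L$ is still monotone and nonexpansive, and produces concave functions. It also satisfies $\mathbb Lv\le v$ for non-negative concave $v$. Let $Y(x,z)$ be the expectation of $\beta^\tau\mathbb Lf(x_\tau)$ starting from $(x,z)$. This function is non-negative and concave in $x$, since the forced transitions are affine. For $z\in\{0,1\}$ we have $\mathbb TY=Y$. For $z=2$ we have $\mathbb TY\le f$ and $Y=\mathbb Lf$. Hence $\mathbb{LT}Y\le Y$, which gives $v^L\le Y$.

*The error at date $\tau$.* Let $j$ be the least integer with $2^j\ge4N$, and $J$ the least integer with $\beta^J\le\frac12$. Condition on $\tau=t\ge j+J$. A set of values of $k_t$ with diameter less than $2^{1-j}$ has probability at most $2^{1-j}$, so any $N$ such sets together have probability at most $\frac12$. We show that outside $N$ such sets the error at $x_t$ is at least $H\beta^t/2$.

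For $\mathbb U$, take two possible states $x_t$ whose capital levels differ by at least $2^{1-j}$. Their midpoint has $w\ge4^{-j}$, so $f\ge H\beta^j\ge2H\beta^t$ there. No affine majorant can then be within $H\beta^t/2$ of $f$ at both states. Each slope is thus that accurate only on one set of diameter less than $2^{1-j}$.

For $\mathbb L$, suppose that every grid point has capital at distance at least $2^{-j}$ from $k_t$. A lottery on $X$ with mean $x_t$ satisfies $E[w]+\operatorname{Var}(k)=w_t$. By Chebyshev's inequality it puts mass $\mu\le4^{j-t}$ on the grid. If $\mu=0$ its value is zero. Otherwise, by Jensen's inequality and the monotonicity of $\mu W(w_t/\mu)$ in $\mu$, its value is at most
$$\mu W(w_t/\mu)\le4^{j-t}W(4^{-j}/3)=(4\beta)^{j-t}H\beta^t\le H\beta^t/2 .$$

By (9), each of the two errors at $(x_0,0)$ is therefore at least
$$\tfrac H4\,E\big[\beta^{2\tau};\,\tau\ge j+J\big]=\tfrac14\beta^{3(j+J-1)}V(x_0,0).$$
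The theorem follows from $\beta^{J-1}>\frac12$ and $2^j<8N$.
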